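\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Which Classes Always Benefit from More Data?\\
Monotone Empirical Risk Minimization under the Zero--One Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
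\maketitle

\begin{abstract}
More training data can raise the expected error of an empirical risk minimizer (ERM). Viering, Mey, and Loog asked when this cannot happen. We answer their question for binary classification under the zero--one loss, with ties broken by any possibly randomized rule that sees the sample through its empirical risks. A class of finite VC dimension has such an ERM with nonincreasing expected error under every distribution if and only if
\[
\cH=\Bigl\{h_0\cdot\Bigl(\1_{\cX_0}+\sum_{j=1}^d s_j\1_{\cX_j}\Bigr):s\in\{\pm1\}^d\Bigr\}
\]
for a fixed partition $\cX_0,\ldots,\cX_d$ of the domain. ERM is then a separate majority vote in each cell. Unrestricted tie-breaking can add at most certain finite affine classes over $\mathbb F_2$, so no infinite class of finite VC dimension has any monotone ERM. For thresholds and halfspaces, every ERM has a single distribution on which its learning curve reverses infinitely often. The increases on that distribution have order at least $1/n$, while for a finite class the increase after doubling the sample is always $O(1/n)$.
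\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner with more examples is usually expected to make fewer mistakes. For empirical risk minimization over a class of finite VC dimension, the standard error bounds do decrease with the sample size. The expected error itself need not. \citet{viering2019} posed the open problem of determining when ERM is monotone, meaning that one more example never increases its expected risk. We classify the binary hypothesis classes with this property under the zero--one loss.

Let $L_P(h)$ be the error probability of a classifier $h$, and let $\A_n(S)$ minimize the training error over a class $\cH$ on a sample $S$ of size $n$. The learning curve is
\[
R_n(P)=\E_{S\sim P^n}L_P(\A_n(S)).
\]
Training errors are integer counts, so ties are common and a class has many ERMs. Consider three classifiers, exactly one of which predicts $+1$ at a point $x$. Put all probability on $x$, with $\PP(Y=+1)=3/5$. Choosing uniformly among the minimizers gives $R_1=0.480$ and $R_2=0.496$. Choosing fairly between the two \emph{predictions} removes this increase.

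An example of this kind only shows that one tie-breaking rule is poor. A classification must decide whether any rule works for a given class, including rules that are randomized and change with $n$. It must also decide whether the increases are confined to small samples.

Our argument separates two parts of the data distribution. The risk of a classifier depends only on the signed imbalance between the labels at each point. Mass that is symmetric under label reflection cancels from every comparison of true risks, but it still determines the noise in the empirical comparisons. In a contest between two alternatives, this noise favors neither. With three or more, it can favor one of them by an amount that changes with the sample size. A small signed imbalance then turns that change into an increase in risk.

We show that this happens in every class except those for which ERM consists of separate majority votes (Sections~\ref{sec:votes}--\ref{sec:obstructions}). The classification is exact when ties are broken using the empirical risks. Outside a family of finite affine classes, it also holds when tie-breaking may use the entire sample. The same construction gives the size of the increases, infinitely many reversals under one distribution, and an extension to approximate minimizers (Section~\ref{sec:size}).

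\section{Related work}
\label{sec:related}

Following the question of \citet{viering2019}, \citet{loog2019} showed that ERM can be nonmonotone at arbitrarily large sample sizes. Their examples include linear models under the squared, absolute, and hinge losses. \citet{sellke2025} proved monotonicity for maximum likelihood in Gaussian and Gamma models, and \citet{viering2023} survey the shapes of learning curves. These results concern particular models. We fix the zero--one loss and treat all classes of finite VC dimension.

A second line of work changes the learner. \citet[Section~6.8]{devroye1996} called a monotone rule smart and conjectured that no such rule is universally consistent. \citet{viering2020} and \citet{mhammedi2021} gave learners that are monotone with high probability. \citet{pestov2022} refuted the conjecture, and \citet{bousquet2022} showed that any classification rule can be converted into a monotone one with comparable error. Every class of finite VC dimension therefore has a monotone PAC learner. We ask when that learner can be an ERM.

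Monotonicity of a fair majority vote is classical. It underlies the positive half of our classification, and \citet{bousquet2022} use it for a classifier and its negation. The boundary identity for successive majority votes appears in \citet{chen2024} and \citet{liu2026}. The latter also splits a voting population into a signed part and reflection-symmetric mass, and superposes infinitely many scales to obtain a voting curve with infinitely many reversals. We use both techniques for distributions of labeled examples. Symmetric mass has no effect on a voting curve, whereas here it causes the failure of monotonicity.

Our combinatorial step is known in constraint satisfaction: fixing and projecting coordinates of a nonaffine Boolean relation yields a binary relation with three elements \citep{creignou1996,dyer2009}. We include a short proof. Our contribution is to show that this configuration, and the parity constraints that remain in its absence, force a learning curve to increase.

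\section{From Empirical Risk to Signed Votes}
\label{sec:votes}

Throughout, $\cH$ is a nonempty class of measurable functions $h:\cX\to\{\pm1\}$ with finite VC dimension, and singletons of $\cX$ are measurable. Write $L_S(h)$ for the fraction of $S$ misclassified by $h$, and $L_P^*=\inf_{h\in\cH}L_P(h)$. An \emph{ERM} is a sequence of possibly randomized maps with
\[
\A_n(S)\in\arg\min_{h\in\cH}L_S(h).
\]
The expectation defining $R_n$ includes this randomization. All our counterexamples have finite or countable support.

An ERM is \emph{monotone} if $R_{n+1}(P)\le R_n(P)$ for every $P$ and every $n\ge1$. It is \emph{eventually monotone} if this holds for every $P$ and all $n\ge n_0$, for some $n_0$ independent of $P$. It is \emph{risk-based} if the law of $\A_n(S)$ depends only on $n$ and the function $L_S:\cH\to[0,1]$. Any selection made from the set of minimizers alone is risk-based. Examples are a uniform choice, a fixed priority order, and the minimizer of least complexity.

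Suppose that $P$ is supported on finitely many points, and fix a reference labeling $t$ of those points. Let $F(h)$ be the set of these points where $h\ne t$. Define the population imbalance and the net sample vote at $x$ by
\[
d_x=P(x,t(x))-P(x,-t(x)),
\qquad
T_x=\sum_{i=1}^n\1\{X_i=x\}\,Y_i\,t(x).
\]
Then
\begin{equation}
L_P(h)=L_P(t)+\sum_{x\in F(h)}d_x,
\qquad
nL_S(h)=nL_S(t)+\sum_{x\in F(h)}T_x.
\label{eq:votes}
\end{equation}
Fairly labeled mass at $x$ contributes nothing to $d_x$, but it adds variance to $T_x$. The class determines which sets $F(h)$ compete in \eqref{eq:votes}. In the simplest case, the competition splits into separate binary decisions.

\begin{definition}
\label{def:partition}
The class $\cH$ is a \emph{partition class} if there are a classifier $h_0$ and a partition $\cX=\cX_0\sqcup\cdots\sqcup\cX_d$, with $d\ge0$ and $\cX_0$ possibly empty, such that
\[
\cH=\Bigl\{h_0\cdot\Bigl(\1_{\cX_0}+\sum_{j=1}^d s_j\1_{\cX_j}\Bigr):s\in\{\pm1\}^d\Bigr\}.
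\]
It is \emph{affine} if $hh'h''\in\cH$ whenever $h,h',h''\in\cH$.
\end{definition}

Identifying $\{\pm1\}$ with $\mathbb F_2$ makes the affine classes exactly the affine subspaces. Every partition class is affine. In a partition class, let $p_j^\pm=\PP\{X\in\cX_j,\ Y=\pm h_0(X)\}$, and let $T_{j,n}$ be the net vote for $h_0$ in cell $j$ after $n$ examples. Uniform tie-breaking gives
\begin{equation}
R_n(P)-R_{n+1}(P)=\frac12\sum_{j=1}^d(p_j^+-p_j^-)^2\,\PP\{T_{j,n}=0\}\ge0.
\label{eq:majority}
\end{equation}
Appendix~\ref{app:structure} contains the calculation. Our main result is the converse.

\begin{theorem}[Classification of monotone ERM]
\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\cH$ has a monotone risk-based ERM.
\item[(ii)] $\cH$ has an eventually monotone risk-based ERM.
\item[(iii)] $\cH$ is a partition class.
\end{enumerate}
\end{theorem}

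A tie-breaking rule could also use information that the empirical risks discard, such as the locations of pairs of examples with opposite labels. This can help only within a narrow family of classes. A \emph{circuit} of length $k\ge3$ is a set of $k$ points on which $\cH$ realizes exactly the $2^{k-1}$ labelings with a prescribed product.

\begin{theorem}[Unrestricted tie-breaking]
\label{thm:arbitrary}
There is an absolute constant $k_0$ with the following property. If $\cH$ has any eventually monotone ERM, then $\cH$ is affine, $|\cH|=2^{\VC(\cH)}$, and every circuit has length less than $k_0$.
\end{theorem}

Thus no infinite class of finite VC dimension has an eventually monotone ERM. Neither does a finite class whose size is not a power of two. The parity functions on $\{0,1\}^d$ are also excluded for large $d$, because the unit vectors and their sum form a circuit of length $d+1$.

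\section{Two Obstructions to Monotonicity}
\label{sec:obstructions}

For a finite set $Z$ of labeled examples, the \emph{version space} $\cH_Z$ consists of the classifiers that agree with $Z$. In particular, $\cH_\varnothing=\cH$. A \emph{corner} is a triple $(Z,x,y)$ such that $\cH_Z$ realizes exactly three of the four labelings of two points $x,y\in\cX$. Corners and circuits account for every class outside Definition~\ref{def:partition}.

\begin{lemma}
\label{lem:structure}
If $\cH$ has no corner, then it is affine and $|\cH|=2^{\VC(\cH)}$. If it also has no circuit, then it is a partition class.
\end{lemma}

\subsection{Corners and Symmetric Noise}

At a corner, take $t$ to be the negation of the missing labeling. The three available sets in \eqref{eq:votes} are then $\varnothing,\{x\},\{y\}$, with empirical costs $0,T_x,T_y$. Suppose that both points have fair labels and that $x$ carries a fraction $\mu\in(0,1)$ of their mass. The three true risks coincide. Nevertheless, the probability of choosing $\{x\}$ tends to
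\begin{equation}
u(\mu)=\PP\bigl\{\sqrt\mu\,G_1<\min(0,\sqrt{1-\mu}\,G_2)\bigr\}
=\frac14+\frac{\arcsin\sqrt\mu}{2\pi},
\label{eq:arcsine}
\end{equation}
where $G_1,G_2$ are independent standard normals. The last equality is the orthant probability for two normals with correlation $\sqrt\mu$. Ties have vanishing probability, so every ERM has this limit.

\begin{proposition}[Corners]
\label{prop:corner}
There are absolute constants $c>0$ and $M\in\{2,3,\ldots\}$ such that the following holds for every class with a corner $(Z,x,y)$ and every ERM.
\begin{enumerate}
\item[(a)] If $Z=\varnothing$, then for every $n$ there are $m>n$ and $P$ with $R_m(P)>R_n(P)$.
\item[(b)] If $Z\ne\varnothing$, then for every sufficiently large $n$ there is a $P$ with
\begin{equation}
R_{Mn}(P)-R_n(P)\ge\frac cn,
\qquad
R_{Mn}(P)-L_P^*\ge\frac65\{R_n(P)-L_P^*\}.
\label{eq:corner}
\end{equation}
\end{enumerate}
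\end{proposition}

Part (a) holds because a selection probability at a fixed sample size is a polynomial in $\mu$, and \eqref{eq:arcsine} is not. For part (b), almost all mass goes to $Z$. A sample of size $n$ then usually misses both $x$ and $y$, so the learner must choose without knowing which is heavier. At size $Mn$, its choice is governed by \eqref{eq:arcsine}. Appendix~\ref{app:corners} proves both parts.

Every infinite class falls under part (b). Indeed, one of the two labels at any fixed point leaves an infinite version space, and that version space has a corner by Lemma~\ref{lem:structure}.

\subsection{Circuits and Lattice Corrections}

On a circuit, take $t$ to be a labeling with the wrong product. The available sets $F(h)$ are then the sets of odd size. When the sample supports $t$ everywhere, ERM must still disagree with $t$ at one point, and it chooses a point with the smallest net vote.

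\begin{proposition}[Circuits]
\label{prop:circuit}
There are absolute constants $c'>0$ and $M',k_0\in\mathbb N$ such that the following holds when $\cH$ has a circuit of length $k$.
\begin{enumerate}
\item[(a)] For every risk-based ERM and every sufficiently large $n$, there is a $P$ with
\[
R_{4n}(P)-R_n(P)\ge\frac{c'}{n^{3/2}\log n}.
\]
\item[(b)] If $k\ge k_0$, then for every ERM and every sufficiently large $n$, there is a $P$ with $R_{M'n}(P)-R_n(P)\ge c'/n$.
\end{enumerate}
\end{proposition}

In part (a), a noisy point competes with two noiseless points that have expected count $\lambda$. A lattice correction of relative size $1/(48\lambda)$ makes its selection probability drift as the sample grows. The probability of a clearly suboptimal choice is exponentially small in $\lambda$, so its decline cannot offset the drift. In part (b), the noisy point competes with many noiseless points. The smallest of their counts departs from its Gaussian approximation by much more than one vote, which tie-breaking cannot correct. Appendix~\ref{app:circuits} gives the proofs.

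An increase between sizes $n$ and $m>n$ contains a one-step increase at some size at least $n$. Theorem~\ref{thm:main} therefore follows from \eqref{eq:majority}, Lemma~\ref{lem:structure}, Proposition~\ref{prop:corner}, and Proposition~\ref{prop:circuit}(a). Theorem~\ref{thm:arbitrary} follows from Lemma~\ref{lem:structure}, Proposition~\ref{prop:corner}, and Proposition~\ref{prop:circuit}(b).

\section{Size and Recurrence of the Increases}
\label{sec:size}

For a finite class, uniform convergence bounds every increase by $O(n^{-1/2})$. The possible increase over a substantial range of sample sizes is much smaller.

\begin{theorem}
\label{thm:size}
For finite $\cH$ there is a constant $C_\cH$ such that, for every ERM, every $P$, and all $m>n\ge1$,
\begin{equation}
R_m(P)-R_n(P)\le\frac{C_\cH}{\sqrt n\,(\sqrt m-\sqrt n)}.
\label{eq:size}
\end{equation}
Consequently, if $\cH$ also has a corner with $Z\ne\varnothing$, every ERM satisfies
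\[
\sup_P\ \sup_{m\ge2n}\{R_m(P)-R_n(P)\}=\Theta(1/n).
\]
\end{theorem}

ERM would be monotone if the empirical risks were exactly Gaussian, since more data would only rescale the same noise. The vector of error counts is within a bounded transport distance of a Gaussian vector, and this gives \eqref{eq:size}.

The distributions used so far depend on $n$. Placing successive corners at separated mass scales removes that dependence.

\begin{theorem}[Infinitely many reversals]
\label{thm:infinite}
Suppose that every nonempty version space of $\cH$ is infinite. For every ERM there is a countably supported $P$ such that
\[
R_{Mn}(P)-R_n(P)\ge\frac{c}{2n}\qquad\text{for infinitely many }n,
\]
with $M$ and $c$ as in Proposition~\ref{prop:corner}. This learning curve converges to $L_P^*$ and changes direction infinitely often.
\end{theorem}

The hypothesis holds for thresholds on $\R$ and for closed halfspaces, balls, and axis-parallel boxes in $\R^d$. In each case, a set consistent with finitely many examples can be perturbed in infinitely many ways without changing their labels.

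The corner obstruction also survives inexact optimization.

\begin{proposition}
\label{prop:approx}
Suppose that $\A_m(S)\in\cH$ always satisfies
\[
L_S(\A_m(S))\le\min_{h\in\cH}L_S(h)+\rho_m,
\qquad
\rho_m=o\bigl((m\log m)^{-1/2}\bigr).
\]
If $\cH$ is not affine, then $\A$ is not eventually monotone.
\end{proposition}

This covers penalized ERM whenever the penalty is $O(\log m/m)$ uniformly over the class. Appendix~\ref{app:size} proves the three results of this section.

\section{Discussion}
\label{sec:discussion}

For risk-based ERM under the zero--one loss, monotonicity holds exactly when the learning problem splits into fixed majority votes. Low complexity does not suffice, since three thresholds already admit no monotone ERM. For infinite classes of finite VC dimension, the monotone learners of \citet{bousquet2022} must therefore sometimes output a classifier that is not an empirical minimizer in the class.

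One case remains open under unrestricted tie-breaking. We do not know whether a finite affine class that has circuits, all shorter than $k_0$, can be made monotone using information beyond the empirical risks. The smallest instance consists of the four labelings of three points with product $+1$. Our counterexamples also use label noise, so they do not classify monotonicity under realizable distributions.

\appendix

\section{Proofs for majority votes and class structure}
\label{app:structure}

\begin{proof}[Derivation of \eqref{eq:majority}]
Set $\sgn(0)=0$. Uniform tie-breaking chooses $s_j$ with conditional mean $\sgn T_{j,n}$. The risk of the classifier indexed by $s$ is a constant minus $\frac12\sum_js_j(p_j^+-p_j^-)$. Fix a cell and drop its index. One more example changes the sign only when $T_n\in\{-1,0,1\}$, so
\[
\E\sgn T_{n+1}-\E\sgn T_n
=(p^+-p^-)\PP\{T_n=0\}+p^+\PP\{T_n=-1\}-p^-\PP\{T_n=1\}.
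\]
Negating every vote is a bijection between vote sequences with sums $-1$ and $1$. It replaces one factor $p^-$ by $p^+$ in the probability of the sequence. The last two terms therefore cancel. Multiplying by $(p^+-p^-)/2$ and summing over cells gives \eqref{eq:majority}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Having no corner is inherited by version spaces and by restrictions to subsets of the domain. We first show by induction that a nonempty class on a finite domain $D$ is affine if it has no corner. This is immediate for $|D|\le1$.

Fix $z\in D$, and let $B_\pm$ be the restrictions to $D\setminus\{z\}$ of the classifiers with $h(z)=\pm1$. By induction, each of $B_+$, $B_-$, and $B=B_+\cup B_-$ is empty or affine. If one of $B_\pm$ is empty, or if $B_+=B_-$, the class is affine. If both are proper subsets of $B$, each has at most $|B|/2$ elements, so they are complementary hyperplanes of $B$. The class is then the graph of an affine function on $B$ and is again affine.

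In the remaining case, we may assume $\varnothing\ne B_-\subsetneq B_+$. Choose $f\in B_+\setminus B_-$ and enumerate $D\setminus\{z\}$ as $x_1,x_2,\ldots$. Let $i$ be the first index such that no member of $B_-$ agrees with $f$ on $x_1,\ldots,x_i$. Let $Z$ label $x_1,\ldots,x_{i-1}$ by $f$. Some $f'\in B_-\subset B_+$ agrees with $Z$, and $f'(x_i)=-f(x_i)$. On $(x_i,z)$, the version space of $Z$ therefore realizes
\[
(f(x_i),+1),\qquad(-f(x_i),+1),\qquad(-f(x_i),-1),
\]
but not $(f(x_i),-1)$. This is a corner, a contradiction.

Now let $\cH$ have no corner, so that all its finite restrictions are affine. An affine space of dimension $r$ has $2^r$ elements and shatters some $r$ coordinates. Every finite restriction thus has at most $2^{\VC(\cH)}$ elements. Hence $|\cH|\le2^{\VC(\cH)}$, and the reverse inequality always holds. A triple product outside the finite class $\cH$ would differ from each of its members somewhere on one finite set. This contradicts affineness of the restriction to that set, so $\cH$ is affine.

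Write $\cH=h_0\cdot V$, where $V$ is a finite vector space over $\mathbb F_2$. Evaluation at each point is a linear functional on $V$. Group the points by their functionals, with $\cX_0$ corresponding to zero. If the distinct nonzero functionals are independent, their values can be prescribed freely, and $\cH$ is a partition class. Otherwise, take a minimal dependent set of them. It has $k\ge3$ members, and its only nontrivial relation is that they sum to zero. One point for each member gives a circuit.
\end{proof}

\section{Proofs for corners}
\label{app:corners}

\begin{proof}[Proof of Proposition~\ref{prop:corner}(a)]
Let $P_\mu$ give masses $\mu$ and $1-\mu$ to $x$ and $y$, with fair labels. Let $u_m(\mu)$ be the probability that $F(\A_m(S))=\{x\}$. It lies between the probabilities of $T_x<\min(0,T_y)$ and $T_x\le\min(0,T_y)$. The central limit theorem therefore gives $u_m(\mu)\to u(\mu)$ for $0<\mu<1$.

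For fixed $n$, summing over the $4^n$ samples shows that $u_n$ is a polynomial. The function $u$ is not a polynomial, since its derivative is unbounded on $(0,1)$. Hence $u_n(\mu)\ne u(\mu)$ for some $\mu\in(0,1)$, and $u_m(\mu)\ne u_n(\mu)$ for some $m>n$.

Perturb the labels at $x$ so that $d_x=\varepsilon$, keeping both point masses fixed. The selection probabilities are polynomials in $\varepsilon$, so \eqref{eq:votes} gives
\[
R_m-R_n=\varepsilon\{u_m(\mu)-u_n(\mu)\}+O(\varepsilon^2).
\]
A small $\varepsilon$ of the appropriate sign makes this positive.
\end{proof}

Call a finitely supported distribution $Q$ \emph{decisive} if all minimizers of $L_Q$ agree at every point of positive probability. Its minimizers then form a version space $V(Q)$. If $\cH_Z$ and $Z$ are nonempty, the uniform distribution on $Z$ is decisive with $V(Q)=\cH_Z$. The next lemma therefore proves Proposition~\ref{prop:corner}(b).

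\begin{lemma}
\label{lem:transfer}
There are absolute constants $M\ge2$ and $c>0$ with the following property. Let $Q$ be decisive, and suppose that $V(Q)$ realizes exactly three labelings of $\{x,y\}$. For every ERM and every sufficiently large $n$, there is a decisive $P$ satisfying \eqref{eq:corner} and $\TV(P,Q)\le1/n$.
\end{lemma}

\begin{proof}
Write $V=V(Q)$. Both labels occur in $V$ at each of $x$ and $y$, so $Q$ gives no mass to either point. Let $t$ be the negation of the missing labeling, and put
\[
g(h)=\1\{h(y)\ne t(y)\}-\1\{h(x)\ne t(x)\}.
\]
Interchanging $x$ and $y$ negates $g$. For each $n$, name the points so that
\begin{equation}
\E_{S\sim Q^n}\,g(\A_n(S))\le0.
\label{eq:orientation}
\end{equation}

Set $a=1/100$. Since $u(1-b)-u(b)\to1/4$ as $b\downarrow0$, we can fix $b\in(0,1/2)$ with $u(1-b)-u(b)>0.23$. Let $M>1/b$ be an integer chosen below, and set $\varepsilon=1/M$. Let $\Gamma$ give masses $b$ and $1-b$ to $x$ and $y$, with imbalances $d_x=-\varepsilon$ and $d_y=\varepsilon$. Then $L_\Gamma(h)=\frac12+\varepsilon g(h)$. Define
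\[
P=\Bigl(1-\frac an\Bigr)Q+\frac an\,\Gamma.
\]

\emph{Reduction to $V$.} Choose $\gamma\in(0,1]$ such that $L_Q(h)\ge L_Q^*+\gamma$ for all $h\notin V$, and fix $h^*\in V$. For large $n$, every $h\notin V$ has $L_P(h)\ge L_P(h^*)+\gamma/2$. The minimizers of $L_P$ are therefore the members of $V$ with $g=-1$, and $P$ is decisive.

There are finitely many labelings of the support. Hoeffding's inequality and a union bound give, at every sample size $m\ge n$,
\begin{equation}
\PP\{L_S(h)\le L_S(h^*)+\gamma/4\text{ for some }h\notin V\}
\le C_Qe^{-n\gamma^2/32}.
\label{eq:pinning}
\end{equation}
Writing $g_m=\E_{S\sim P^m}g(\A_m(S))$, we obtain
\begin{equation}
R_m(P)-L_P^*=\frac{a\varepsilon}{n}(1+g_m)+O\bigl(e^{-n\gamma^2/32}\bigr).
\label{eq:excess}
\end{equation}

\emph{Sample size $n$.} With probability at least $1-a$, no example comes from $\Gamma$. Conditional on this event, the sample has law $Q^n$. Since $g\le1$, inequality \eqref{eq:orientation} gives $g_n\le a$.

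\emph{Sample size $Mn$.} Members of $V$ agree on all examples from $Q$. If the output lies in $V$, its labeling of $\{x,y\}$ thus minimizes the cost among $0,T_x,T_y$. On that event, its value of $g$ is at least
\[
\psi(T_x,T_y)=\1\{T_y<\min(0,T_x)\}-\1\{T_x\le\min(0,T_y)\}.
\]
As $n\to\infty$, the counts of the four labeled examples at $x$ and $y$ converge to independent Poisson variables. Hence $\E\psi(T_x,T_y)\to\beta(M):=\E\psi(T_x',T_y')$. Here $T_x'$ and $T_y'$ are independent differences of Poisson variables, with means $-a$ and $a$ and variances $Mab$ and $Ma(1-b)$.

As $M\to\infty$, the pair $(T_x',T_y')/\sqrt{Ma}$ converges in law to $(\sqrt b\,G_1,\sqrt{1-b}\,G_2)$. Thus $\beta(M)\to u(1-b)-u(b)$. Fix $M$ with $\beta(M)>0.22$; this choice does not depend on $\cH$, $Q$, or the ERM. By \eqref{eq:pinning}, $g_{Mn}\ge0.22$ for all sufficiently large $n$.

Substitute the two bounds on $g_m$ into \eqref{eq:excess}. Since $0.22-0.01>1/5$ and $1.22/1.01>6/5$, both inequalities in \eqref{eq:corner} hold for large $n$, with $c=a/(5M)$.
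\end{proof}

\section{Proofs for circuits}
\label{app:circuits}

Fix a circuit of length $k$ and a labeling $t$ with the wrong product. For $2\le K\le k-1$, choose a point $x_0$ and \emph{light} points $x_1,\ldots,x_K$ in the circuit. Call its other points \emph{heavy}. Generate an example from the following mixture:
\begin{itemize}
\item $(x_i,t(x_i))$ with probability $\delta$, for each $1\le i\le K$;
\item $(x_0,t(x_0))$ with probability $\delta_0$;
\item $x_0$ with a fair label, with probability $w$;
\item a uniform heavy point labeled by $t$, with the remaining probability $\eta$.
\end{itemize}
In a sample of size $m$, denote the corresponding counts by $N_1,\ldots,N_K$, $N_0$, $r$, and $N_*$. Then $T_{x_i}=N_i$ for $i\ge1$, and $T_{x_0}=N_0+W_r$. Conditional on the counts, $W_r$ is a sum of $r$ independent fair signs.

By \eqref{eq:votes}, ERM minimizes $\sum_{x\in F}T_x$ over sets $F$ of odd size. We use two observations.
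\begin{enumerate}
\item[(C1)] If every heavy point occurs more than $N_1$ times, no minimizer contains a heavy point $z$. Indeed, replacing $F$ by $F\mathbin\triangle\{z,x_1\}$ would lower its cost.
\item[(C2)] If, in addition, every light point occurs, the minimizers are exactly the singletons $\{x_i\}$, $0\le i\le K$, with smallest $T_{x_i}$. Indeed, a larger set contains two light points, and removing both lowers its cost.
\end{enumerate}
In both proofs below, $k$ is fixed as $n\to\infty$, $\delta\to0$, and any heavy points have mass bounded away from zero. By Hoeffding's inequality, the condition in (C1) then fails with probability exponentially small in $n$ for $m\ge n$.

\begin{proof}[Proof of Proposition~\ref{prop:circuit}(a)]
\emph{Symmetrization.} A permutation $\sigma$ of the circuit acts on labeled examples by
\[
(x,\pm t(x))\longmapsto(\sigma x,\pm t(\sigma x)).
\]
Consider the rule that draws a uniform $\sigma$ and outputs the set $\sigma^{-1}F(\A_m(\sigma S))$. This set minimizes the empirical cost. The rule's expected risk $\bar R_m(P)$ is the average of $R_m(\sigma P)$ over $\sigma$, so it suffices to prove the increase for $\bar R$.

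Because $\A$ is risk-based, the law of this output depends only on $m$ and the vector $T$. It is also equivariant under permutations. Transposing two equal coordinates fixes $T$, so tied singletons are chosen with equal probability.

\emph{The distribution.} Take $K=2$ and
\[
\lambda=3\log n,\qquad
\kappa=\frac1{128\sqrt{\pi\lambda}},\qquad
\delta=\frac\lambda n,\qquad
\delta_0=\frac{\lambda+\kappa}n.
\]
Set $\eta=0$ if $k=3$ and $\eta=1/2$ otherwise. Then $w=1-\eta-2\delta-\delta_0$ lies in $[1/4,1]$ for large $n$. Let $m=sn$, where $s\in\{1,4\}$, and put
\[
J=\min(N_1,N_2)-N_0,\qquad I=\1\{N_1=N_2\}.
\]
Under the condition in (C2), the conditional probability of choosing $\{x_0\}$ is
\[
\xi=\frac12+\frac12\sgn(J-W_r)-\frac16\,I\,\1\{W_r=J\}.
\]
The last term changes $1/2$ to $1/3$ at a three-way tie. The condition in (C2) fails with probability $O(e^{-\lambda})=O(n^{-3})$. With $p_m=\E\xi$, we therefore have
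\begin{equation}
\bar R_m(P)=\frac w2+\delta+\frac\kappa n\,p_m+O(n^{-3}).
\label{eq:circuit-risk}
\end{equation}

\emph{Averaging over the fair labels.} The local limit theorem for simple random walk \citep[Section~2.1]{lawler2010} gives, uniformly over $r\ge1$ and integers $j$,
\[
\PP\{W_r=j\}=\frac{1+(-1)^{r+j}}{\sqrt{2\pi r}}+O\bigl((1+j^2)r^{-3/2}\bigr).
\]
For $j\ge0$, symmetry gives $\E\sgn(j-W_r)=\PP\{-j\le W_r<j\}$. The alternating terms cancel over these $2j$ consecutive integers. By oddness in $j$,
\[
\E\sgn(j-W_r)=\frac{2j}{\sqrt{2\pi r}}+O\bigl((1+|j|^3)r^{-3/2}\bigr)
\qquad\text{for every integer }j.
\]

The count $r$ is binomial with mean $mw$, so $r\ge mw/2$ except with exponentially small probability. On this event, $|r^{-1/2}-(mw)^{-1/2}|=O(|r-mw|\,n^{-3/2})$. Also $|J|\le m$ and $\E|J|^3=O(\lambda^3)$, and Cauchy--Schwarz gives $\E\{(1+|J|)|r-mw|\}=O(\lambda\sqrt n)$. Consequently,
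\begin{equation}
p_m=\frac12+
\frac{\E J-\frac16\E I-\frac16\E\{I(-1)^{r+J}\}}{\sqrt{2\pi mw}}
+O(\lambda/n).
\label{eq:pm}
\end{equation}

When $I=1$, we have $r+J=m-N_*-N_2-2N_0$. Fourier inversion for $N_1-N_2$ thus gives
\[
\bigl|\E\{I(-1)^{r+J}\}\bigr|
=\left|\frac1{2\pi}\int_{-\pi}^{\pi}
(1-2\eta-2\delta+2i\delta\sin\theta)^m\,d\theta\right|
\le(1-\delta)^m\le n^{-3}.
\]
The first inequality holds for both values of $\eta$ once $\delta\le1/5$.

\emph{The light counts.} We have $\E J=-s\kappa-\frac12\E|N_1-N_2|$. Each step of $N_1-N_2$ can be coupled to a difference of two independent Poisson$(\delta)$ variables at expected distance $O(\delta^2)$. Hence $N_1-N_2$ can be coupled, at expected distance $O(\lambda^2/n)$, to a difference $D$ of two independent Poisson$(z)$ variables with $z=s\lambda$. Both variables are integers, so the probability that they differ obeys the same bound.

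The Poisson identity $\E\{Df(D)\}=z\,\E\{f(D+1)-f(D-1)\}$, applied to $f=\sgn$, gives
\[
\E|D|=2z\bigl(\PP\{D=0\}+\PP\{D=1\}\bigr).
\]
The probability $\PP\{D=j\}$ equals $e^{-2z}$ times the modified Bessel function of order $j$ at $2z$. Its standard expansion is
\[
\PP\{D=j\}=\frac1{\sqrt{4\pi z}}\Bigl(1-\frac{4j^2-1}{16z}+O(z^{-2})\Bigr),
\qquad j\in\{0,1\}.
\]
Therefore
\[
\frac12\E|D|+\frac16\PP\{D=0\}
=\sqrt{\frac z\pi}+\Bigl(\frac1{12}-\frac1{16}\Bigr)\frac1{\sqrt{\pi z}}+O(z^{-3/2}).
\]
Substitution into \eqref{eq:pm} yields
\[
p_{sn}=\frac12-\frac1{\sqrt{2\pi nw}}
\left\{\sqrt s\,\kappa+\sqrt{\frac\lambda\pi}
+\frac1{48s\sqrt{\pi\lambda}}+O(\lambda^{-3/2})\right\}.
\]
It follows that
\[
p_{4n}-p_n
=\frac1{\sqrt{2\pi nw}}\left\{\frac1{64\sqrt{\pi\lambda}}-\kappa+O(\lambda^{-3/2})\right\}
=\frac{(1+o(1))\kappa}{\sqrt{2\pi nw}}.
\]
By \eqref{eq:circuit-risk}, $\bar R_{4n}(P)-\bar R_n(P)=(1+o(1))\kappa^2/(n\sqrt{2\pi nw})$. For large $n$, this is at least an absolute constant times $1/(n^{3/2}\log n)$.
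\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}(b)]
Let $\Lambda(\alpha)=\alpha\log\alpha-\alpha+1$, which decreases from $1$ to $0$ on $(0,1)$. For $s>1$, define $\alpha_s\in(0,1)$ by $s\Lambda(\alpha_s)=1$, and put $z_s=\sqrt s\,(1-\alpha_s)$. We have $\Lambda(\alpha)>(1-\alpha)^2/2$, and the ratio of the two sides tends to one as $\alpha\uparrow1$. Thus $z_s<\sqrt2$ and $z_s\to\sqrt2$.

Fix an integer $M'$ with $z_{3M'}>z_3$. With $\Phi$ the standard normal distribution function, fix $\varepsilon\in(0,1)$ so small that
\[
q_s:=\Phi(\varepsilon\sqrt s-z_s)
\qquad\text{satisfies}\qquad q_{3M'}<q_3.
\]
For $k\ge K+2$, write $\ell=\log K$ and choose
\[
\delta=\frac{3\ell}n,\qquad
\delta_0=(1-\varepsilon)\delta,\qquad
w=\frac{3\ell^2}n.
\]
Let $m=sn/3$, where $s\in\{3,3M'\}$.

First let $n\to\infty$ with $K$ fixed. The light counts converge to independent Poisson$(s\ell)$ variables $N_i'$. Jointly with them, $T_{x_0}$ converges to an independent difference of Poisson variables $T'$, with mean $s(1-\varepsilon)\ell$ and variance $s(1-\varepsilon)\ell+s\ell^2$. These limits do not depend on $k$.

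Now let $K\to\infty$. Then $T'/\ell$ converges in law to $\mathcal N(s(1-\varepsilon),s)$. For fixed $\alpha\in(0,1)$, Stirling's formula gives
\[
\PP\{N_i'\le\alpha s\ell\}=K^{-s\Lambda(\alpha)+o(1)}.
\]
By independence, $\min_iN_i'/\ell\to s\alpha_s$ in probability. Hence both $\PP\{T'<\min_iN_i'\}$ and $\PP\{T'\le\min_iN_i'\}$ tend to $q_s$.

For large $n$, the set with least true risk is $\{x_0\}$. Under the condition in (C2), the excess risk is zero if $T_{x_0}<\min_{i\ge1}N_i$ and is $\varepsilon\delta$ if $T_{x_0}>\min_{i\ge1}N_i$. At a tie it takes one of these two values. Some light point is unobserved with probability at most $Ke^{-s\ell}\le K^{-2}$, and under (C1) the excess risk is at most $(K+1)\delta$. Failure of (C1) contributes $o(\delta)$. Therefore
\[
\limsup_{n\to\infty}
\left|\frac{R_m(P)-L_P^*}{\delta}-\varepsilon(1-q_s)\right|\le e_K,
\]
where $e_K\to0$ and $e_K$ depends on neither $k$ nor the ERM.

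Fix $K$ with $e_K<\varepsilon(q_3-q_{3M'})/4$, and set $k_0=K+2$. For all sufficiently large $n$,
\[
R_{M'n}(P)-R_n(P)\ge\frac{\varepsilon(q_3-q_{3M'})}2\cdot\frac{3\log K}n.
\qedhere
\]
\end{proof}

\section{Proofs for size, recurrence, and approximate minimization}
\label{app:size}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $U_k=\sum_{i=1}^k(Y_ih(X_i))_{h\in\cH}$. ERM selects a largest coordinate of $U_k$. Let $\nu=\E U_1$, and let $G$ be a centered Gaussian vector with the covariance of $U_1$. Write $\mathcal W$ for the Wasserstein-1 distance under the maximum norm. We first show that
\begin{equation}
\mathcal W(U_k,\ k\nu+\sqrt k\,G)\le B:=2^{|\cH|}(2+\zeta),
\qquad \zeta=\sqrt{2\log(2|\cH|)}.
\label{eq:coupling}
\end{equation}

We use the mean central limit theorem of \citet{goldstein2010}. For independent centered real variables $\xi_i$ with total variance $v>0$, it gives
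\[
\mathcal W\Bigl(\sum_i\xi_i,\ \mathcal N(0,v)\Bigr)\le\frac1v\sum_i\E|\xi_i|^3.
\]
In particular, a binomial variable is within distance one of the normal variable with the same mean and variance.

We prove by induction that the left side of \eqref{eq:coupling} is at most $(j-1)(2+\zeta)$, for all $k$, when a summand takes $j$ values. The cases $j=1$ and $k=0$ are immediate. Otherwise, let $e$ be one value, with probability $p\in(0,1)$ and sample count $N$. Let $\nu'$ and $G'$ be the mean and the Gaussian vector associated with the conditional law of the other values, with $G'$ independent of $N$. Conditioning on $N$ and applying the induction hypothesis replaces $U_k$ by
\[
k\nu'+N(e-\nu')+\sqrt{k-N}\,G'
\]
at cost at most $(j-2)(2+\zeta)$. The coordinates of $G'$ have variance at most one, so $\E\|G'\|_\infty\le\zeta$. Moreover,
\[
\E\bigl|\sqrt{k-N}-\sqrt{k(1-p)}\bigr|\le\frac{\E|N-kp|}{\sqrt{k(1-p)}}\le1.
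\]
Replacing $\sqrt{k-N}$ by $\sqrt{k(1-p)}$ therefore costs at most $\zeta$. Replacing $N$ by its normal approximation then costs at most $\|e-\nu'\|_\infty\le2$. The resulting vector is Gaussian, and the law of total covariance shows that it has the mean and covariance of $U_k$. Since $j\le2^{|\cH|}$, this proves \eqref{eq:coupling}.

Put $\bar\nu_k=\E\,\nu(\A_k(S))=1-2R_k(P)$ and $\Psi(\tau)=\E\max_h\{\tau\nu(h)+G(h)\}$. For every real $s$, evaluating the maximum at the ERM output gives
\[
\E\max_h\{U_k(h)+s\nu(h)\}\ge\E\max_hU_k(h)+s\bar\nu_k.
\]
Take $s=\sqrt{kl}-k$ for an integer $l\ge1$, apply \eqref{eq:coupling} to both maxima, and divide by $\sqrt k$:
\[
(\sqrt l-\sqrt k)\,\bar\nu_k\le\Psi(\sqrt l)-\Psi(\sqrt k)+\frac{2B}{\sqrt k}.
\]
Adding the inequalities for $(k,l)=(n,m)$ and $(k,l)=(m,n)$ yields
\[
(\sqrt m-\sqrt n)(\bar\nu_n-\bar\nu_m)\le\frac{4B}{\sqrt n}.
\]
This is \eqref{eq:size} with $C_\cH=2B$. For $m\ge2n$, the bound is at most $5B/n$. The matching lower bound is Proposition~\ref{prop:corner}(b).
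\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $Q_1$ be a point mass on an example labeled by some member of $\cH$. It is decisive. Given a decisive $Q_j$, the version space $V(Q_j)$ is infinite, so it has a corner $(Z,x,y)$ by Lemma~\ref{lem:structure}. If $Z\ne\varnothing$, mix $Q_j$ with a small positive weight of the uniform distribution on $Z$; otherwise leave it unchanged. The resulting distribution is decisive, and its minimizers are the members of $V(Q_j)$ that agree with $Z$.

Lemma~\ref{lem:transfer} now gives an arbitrarily large $n_j$ and a decisive $Q_{j+1}$ with
\[
R_{Mn_j}(Q_{j+1})-R_{n_j}(Q_{j+1})\ge\frac c{n_j}.
\]
Choosing first the mixing weight and then $n_j$ makes $\TV(Q_j,Q_{j+1})$ as small as desired. We can thus arrange that $n_j\uparrow\infty$ and
\[
\TV(Q_i,Q_{i+1})\le2^{-(i-j)}\,\frac{c}{4n_j(Mn_j+1)}
\qquad\text{for all }i>j.
\]
The sequence converges in total variation to a countably supported $P$, and
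\[
\TV(P,Q_{j+1})\le\frac{c}{4n_j(Mn_j+1)}.
\]
Coupling the training examples and the test example gives $|R_m(P)-R_m(Q)|\le(m+1)\TV(P,Q)$. Hence $R_{Mn_j}(P)-R_{n_j}(P)\ge c/(2n_j)$ for every $j$.

On a countable support, the empirical distribution converges to $P$ in expected total variation. It follows that $R_n(P)\to L_P^*$. After each increase the curve is strictly above $L_P^*$, so it must later decrease.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
By Lemma~\ref{lem:structure}, there is a corner $(Z,x,y)$. If $Z=\varnothing$, the permitted error in the vote count is $m\rho_m=o(\sqrt m)$. We still have $u_m(\mu)\to u(\mu)$, and the rest of the proof of Proposition~\ref{prop:corner}(a) is unchanged.

Otherwise, let $Q$ be uniform on $Z$ and use the construction in Lemma~\ref{lem:transfer}, with the same $a$, $b$, and $\gamma$. For large $m$, take
\[
n=\lceil64\gamma^{-2}\log m\rceil,\qquad\varepsilon=\frac nm.
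\]
Both $\rho_n$ and $\rho_m$ are eventually at most $\gamma/4$. By \eqref{eq:pinning}, equation \eqref{eq:excess} therefore holds at sizes $n$ and $m$, with remainder $O(m^{-2})$. As before, $g_n\le a$.

At size $m$, the votes $T_x$ and $T_y$ have means $-a$ and $a$. The central limit theorem for triangular arrays with bounded steps gives
\[
\frac{(T_x,T_y)}{\sqrt{am/n}}\Rightarrow(\sqrt b\,G_1,\sqrt{1-b}\,G_2).
\]
The assumption on $\rho_m$ gives $m\rho_m=o(\sqrt{m/n})$. With probability tending to one, the output thus lies in $V$ and has the unique smallest cost among $0,T_x,T_y$. Hence $g_m\to u(1-b)-u(b)>0.23$, and for large $m$,
\[
R_m(P)-R_n(P)=\frac am(g_m-g_n)+O(m^{-2})>0.
\]
Since $n\to\infty$, the rule is not eventually monotone.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bousquet et al.(2022)]{bousquet2022}
O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer.
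Monotone learning. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Chen et al.(2024)]{chen2024}
L.~Chen, J.~Q. Davis, B.~Hanin, P.~Bailis, I.~Stoica, M.~Zaharia, and J.~Zou.
Are more LLM calls all you need? Towards the scaling properties of compound AI systems.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Creignou and Hermann(1996)]{creignou1996}
N.~Creignou and M.~Hermann.
Complexity of generalized satisfiability counting problems.
\emph{Information and Computation}, 125, 1996.

\bibitem[Devroye et al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Dyer et al.(2009)]{dyer2009}
M.~Dyer, L.~A. Goldberg, and M.~Jerrum.
The complexity of weighted Boolean \#CSP.
\emph{SIAM Journal on Computing}, 38, 2009.

\bibitem[Goldstein(2010)]{goldstein2010}
L.~Goldstein.
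Bounds on the constant in the mean central limit theorem.
\emph{Annals of Probability}, 38, 2010.

\bibitem[Lawler and Limic(2010)]{lawler2010}
G.~F. Lawler and V.~Limic.
\emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem[Liu(2026)]{liu2026}
Y.~Liu.
When can voting help, hurt, or change course? Exact structure of binary test-time aggregation.
arXiv:2605.05592, 2026.

\bibitem[Loog et al.(2019)]{loog2019}
M.~Loog, T.~Viering, and A.~Mey.
Minimizers of the empirical risk and risk monotonicity.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Mhammedi(2021)]{mhammedi2021}
Z.~Mhammedi.
Risk monotonicity in statistical learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Pestov(2022)]{pestov2022}
V.~Pestov.
A universally consistent learning rule with a universally monotone error.
\emph{Journal of Machine Learning Research}, 23, 2022.

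\bibitem[Sellke and Yin(2025)]{sellke2025}
M.~Sellke and S.~Yin.
On learning-curve monotonicity for maximum likelihood estimators.
arXiv preprint, 2025.

\bibitem[Viering and Loog(2023)]{viering2023}
T.~Viering and M.~Loog.
The shape of learning curves: A review.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 45, 2023.

\bibitem[Viering et al.(2019)]{viering2019}
T.~Viering, A.~Mey, and M.~Loog.
Open problem: Monotonicity of learning.
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Viering et al.(2020)]{viering2020}
T.~Viering, A.~Mey, and M.~Loog.
Making learners (more) monotone.
In \emph{International Symposium on Intelligent Data Analysis}, 2020.

\end{thebibliography}

\end{document}
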